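# A Short Proof of the Reduct Characterization of Possibilistic Answer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauters, Schockaert, De Cock and Vermeir define the answer sets of a finite possibilistic normal program through least specific possibility distributions. Their main result is that these answer sets are exactly the valuations that equal the least fixpoint of their own reduct, with classical answer sets as the Boolean case. We give a short, self-contained proof. It reads a single inequality in two ways and evaluates a distribution at one world per atom, which yields both implications at once. For consistent valuations, the argument also covers classical negation and constraint rules. Finally, we show that their simulation by classical programs can produce spurious answer sets, and we repair it for finite scales that contain 0, 1 and the rule weights and are closed under $c\mapsto 1-c$.

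## 1 Introduction

In answer set programming (ASP), a set of atoms is accepted when it can be rederived from the rules that it leaves applicable (Gelfond and Lifschitz, 1988). In possibilistic logic, beliefs are described by ranking worlds according to their plausibility (Dubois et al., 1994). Possibilistic ASP (PASP) draws on both by giving each rule a weight (Nicolas et al., 2006). For example, let $P_1$ be the program

$$\mathbf{0.3:}\ \mathit{strike}\leftarrow \qquad\qquad \mathbf{0.9:}\ \mathit{train}\leftarrow \mathit{not}\ \mathit{strike}.$$

There is weak evidence of a strike, and without a strike the train is expected to run.

Bauters et al. (2010) give two readings of such a program. In the semantic reading, rules constrain a possibility distribution on all worlds, and one looks for least specific solutions that confirm a guess about the negated atoms. In the syntactic reading, one guesses a degree for each atom, lowers the rule weights accordingly, and checks that forward chaining returns the guess. For $P_1$, both give $\{\mathit{strike}^{0.3},\mathit{train}^{0.7}\}$. The main result of that paper says that the two readings agree for every finite possibilistic normal program (its Propositions 5 and 6). Its characterization of classical answer sets (Propositions 1–4) is the Boolean case.

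We prove these six statements with one argument. The constraints depend on a distribution only through the necessities of the atoms, and each assignment of necessities is realized by a greatest distribution, given by a standard formula. The least solution on atoms therefore gives the greatest solution on worlds. The two implications need no separate proofs, and neither do the definite, Boolean and weighted cases. We also do not decompose distributions into level cuts or use a completeness theorem.

Section 2 fixes the definitions. Section 3 relates valuations to distributions, and Section 4 proves the main result. Section 5 derives the classical case and treats classical negation for consistent valuations. Section 6, which the main proof does not use, corrects the simulation. We close with related work and conclusions.

## 2 Preliminaries

Functions are ordered pointwise. We set $\max\emptyset=0$ and $\min\emptyset=1$.

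### 2.1 Answer Set Programs (ASP)

A *normal program* $P$ is a finite set of rules

$$r=(a_0\leftarrow a_1,\dots,a_m,\mathit{not}\ a_{m+1},\dots,\mathit{not}\ a_n), \tag{1}$$

where the $a_i$ are atoms and $0\le m\le n$. It is *definite* if $m=n$ in every rule. We write $\mathcal B$ for the set of atoms of $P$, and regard reducts of $P$ as programs over the same set.

The least model $D^\star$ of a definite program $D$ is obtained from $\emptyset$ by repeatedly adding the heads of rules whose bodies hold. For $M\subseteq\mathcal B$, the *reduct* $P^M$ contains $a_0\leftarrow a_1,\dots,a_m$ for each rule (1) of $P$ with $a_{m+1},\dots,a_n\notin M$. The set $M$ is an *answer set* if $M=(P^M)^\star$.

### 2.2 Possibilistic Logic

A *world* is a set $I\subseteq\mathcal B$. A *possibility distribution* is a map $\pi:2^{\mathcal B}\to[0,1]$. It induces the measures $\Pi(p)=\max\{\pi(I)\mid I\models p\}$ and $N(p)=1-\Pi(\neg p)$. A *valuation* is a map $\mathcal B\to[0,1]$. Restricting $N$ to atoms gives the valuation

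$$N_\pi(a)=1-\max\{\pi(I)\mid a\notin I\}. \tag{2}$$

The *least specific* members of a set of distributions are its maximal elements.

### 2.3 Possibilistic ASP (PASP)

A *possibilistic normal* (resp. *definite*) *program* is a finite set of pairs $(r,\lambda)$, with $r$ a normal (resp. definite) rule and $\lambda\in[0,1]$. The next three definitions follow Bauters et al. (2010).

**Definition 1.** *For $g:\mathcal B\to[0,1]$, let $C_{(P,g)}$ consist of the constraints*

$$N_\pi(a_0)\ge\min\big(N_\pi(a_1),\dots,N_\pi(a_m),\,g(a_{m+1}),\dots,g(a_n),\,\lambda\big), \tag{3}$$

*one for each $(r,\lambda)\in P$ with $r$ as in (1). Let $S_{(P,g)}$ be the set of their least specific solutions. A valuation $V$ is a* possibilistic answer set *of $P$ if there are $g$ and $\pi\in S_{(P,g)}$ such that $V=N_\pi$ and $g(a)=\Pi(\neg a)$ for all $a\in\mathcal B$.*

**Definition 2.** *For a valuation $V$, the* reduct *$P^V$ replaces each $(r,\lambda)\in P$ by the rule $a_0\leftarrow a_1,\dots,a_m$ with weight*

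$$\min\big(1-V(a_{m+1}),\dots,1-V(a_n),\,\lambda\big), \tag{4}$$

*and omits rules of weight $0$.*

The original formulation gives this weight as $\min(\lambda,c)$, where $c$ is the largest number in $[0,1]$ such that no $a_j$ with $j>m$ has $V(a_j)>1-c$. That condition says $c\le 1-V(a_j)$ for all $j>m$, so the two formulations agree.

**Definition 3.** *For a possibilistic definite program $D$ and a valuation $U$, let*

$$T_D(U)(a)=\max\big\{\min(U(a_1),\dots,U(a_m),\lambda)\ \big|\ ((a\leftarrow a_1,\dots,a_m),\lambda)\in D\big\}.$$

*The valuation $D^\star$ is the fixpoint reached by iterating $T_D$ from the zero valuation.*

Equivalently, $T_D(U)(a)$ is the largest $c$ for which some rule for $a$ has its weight and all its body degrees at least $c$.

Call $U$ *closed under* $D$ if $T_D(U)\le U$. This means that $U(a_0)\ge\min(U(a_1),\dots,U(a_m),\lambda)$ for every rule of $D$. As for classical programs (van Emden and Kowalski, 1976),

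$$D^\star\text{ is the least valuation closed under }D. \tag{5}$$

Indeed, $T_D$ is monotone, so the iterates increase. Their values are $0$ or weights of $D$, so they reach a fixpoint, which is closed. If $U$ is closed and $X\le U$, then $T_D(X)\le T_D(U)\le U$, so all iterates lie below $U$.

We allow all degrees in $[0,1]$, as Example 3 of Bauters et al. (2010) requires. If a finite scale contains $0$, $1$ and the weights and is closed under $c\mapsto1-c$, then every construction below stays within it, so the results also hold on that scale.

## 3 Possibilistic semantics of valuations

Equation (2) turns a distribution into a valuation. Exchanging the roles of atoms and worlds turns a valuation $W$ into a distribution:

$$\pi_W(I)=1-\max\{W(a)\mid a\notin I\}. \tag{6}$$

This is the distribution that Dubois et al. (1994) associate with the weighted facts $(a,W(a))$. It is normalized, since $\pi_W(\mathcal B)=1$.

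**Example 1.** *Abbreviate the atoms of $P_1$ to $s$ and $t$, and let $W=\{s^{0.3},t^{0.7}\}$. Then*

$$\pi_W(\{s,t\})=1,\qquad \pi_W(\{t\})=0.7,\qquad \pi_W(\{s\})=\pi_W(\emptyset)=0.3.$$

*The degree of each atom can be read off at the world in which only that atom fails.*

**Proposition 1.** *For every valuation $W$ and every distribution $\pi$:*

*(a) $\pi\le\pi_W$ if and only if $W\le N_\pi$;*

*(b) $N_{\pi_W}=W$.*

*Proof.* Both sides of (a) say that

$$\pi(I)+W(a)\le1\quad\text{whenever } a\notin I.$$

Taking $\pi=\pi_W$ in (a) gives $W\le N_{\pi_W}$. Conversely, $N_{\pi_W}(a)\le1-\pi_W(\mathcal B\setminus\{a\})=W(a)$ for each atom $a$. ∎

## 4 Possibilistic reduct

We now solve the constraints for an arbitrary guess, whether or not it is confirmed. The second assertion below is the main result, Propositions 5 and 6 of Bauters et al. (2010).

**Proposition 2.** *Let $P$ be a possibilistic normal program, $V$ a valuation and $W=(P^V)^\star$. Then $S_{(P,1-V)}=\{\pi_W\}$. Moreover, $V$ is a possibilistic answer set of $P$ if and only if $V=(P^V)^\star$.*

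*Proof.* By (3) and (4), a distribution $\pi$ solves $C_{(P,1-V)}$ exactly when $N_\pi$ is closed under $P^V$. Since $N_{\pi_W}=W$ is closed, $\pi_W$ is a solution. Every solution $\pi$ has $W\le N_\pi$ by (5), and hence $\pi\le\pi_W$ by Proposition 1(a). So $\pi_W$ is the greatest solution, and therefore the only maximal one.

In Definition 1, when $V=N_\pi$, the condition on $g$ says precisely that $g=1-V$. Thus $V$ is a possibilistic answer set if and only if $V=N_\pi$ for some $\pi\in S_{(P,1-V)}$, that is, if and only if $V=N_{\pi_W}=W$. ∎

**Example 2.** *For any $V$, the reduct of $P_1$ derives $s$ to degree $0.3$ and $t$ to degree $\min(0.9,1-V(s))$. The only possibilistic answer set is therefore $\{s^{0.3},t^{0.7}\}$, and its only witnessing distribution is that of Example 1.*

## 5 Possibilistic semantics of ASP

Regard a normal program as a possibilistic one with all weights equal to $1$. Write $\chi_M$ for the indicator function of $M\subseteq\mathcal B$. For definite $P$, the constraints do not involve $g$, and we write $S_P$ for $S_{(P,g)}$.

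**Proposition 3.** *Let $P$ be a normal program.*

*(a) A set $M\subseteq\mathcal B$ is an answer set of $P$ if and only if there are $g$ and $\pi\in S_{(P,g)}$ such that $N_\pi=\chi_M$ and $g(a)=\Pi(\neg a)$ for all $a\in\mathcal B$.*

*(b) If $P$ is definite, then $S_P$ has a single element $\pi$. It equals $1$ on the supersets of $P^\star$ and $0$ elsewhere, and $N_\pi=\chi_{P^\star}$.*

*Proof.* By (4), $P^{\chi_M}$ is $P^M$ with all weights $1$. For such a program, the iteration of Definition 3 is classical forward chaining, so $(P^{\chi_M})^\star=\chi_{(P^M)^\star}$. Part (a) is now the second assertion of Proposition 2. For definite $P$, the first assertion gives $S_P=\{\pi_W\}$ with $W=\chi_{P^\star}$, and (b) follows from (6) and Proposition 1(b). ∎

Part (a) gives Propositions 3 and 4 of Bauters et al. (2010), and part (b) gives their Propositions 1 and 2.

The journal version (Bauters et al., 2015) also admits classical negation and constraint rules. To cover these, let $\mathcal L$ consist of $\bot$ and the literals over $\mathcal B$. Allow literals in rule bodies and any element of $\mathcal L$ as a head. Read Definitions 1–3 with $g$, $N_\pi$ and all valuations defined on $\mathcal L$. Worlds remain subsets of $\mathcal B$, and $T_D$ treats the elements of $\mathcal L$ as unrelated symbols. A valuation is *consistent* if some world satisfies every element of $\mathcal L$ that has positive degree.

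**Proposition 4.** *In this language, a consistent valuation $V$ is a possibilistic answer set of $P$ if and only if $V=(P^V)^\star$.*

*Proof.* Let $W=(P^V)^\star$. Each of the two conditions implies that $V$ is closed under $P^V$, and so $W\le V$. We may therefore assume that $W$ is consistent, with witnessing world $J$.

Put $\pi_W(I)=1-\max\{W(l)\mid I\not\models l\}$. The proof of Proposition 1(a) carries over with $I\not\models l$ in place of $a\notin I$. For (b), we need for each $l\in\mathcal L$ a world $I\not\models l$ with $\pi_W(I)=1-W(l)$. If $J\not\models l$, take $I=J$, since $W(l)=0$ and $\pi_W(J)=1$. Otherwise, flip the atom of $l$ in $J$. Only $l$ becomes false, and everything that was already false has degree $0$. With (a) and (b) established, the proof of Proposition 2 applies unchanged. ∎

## 6 Simulation with classical ASP

We return to programs over atoms. Let $C\subseteq[0,1]$ be finite, contain $0$, $1$ and the weights of $P$, and be closed under $c\mapsto1-c$. Put $C^+=C\setminus\{0\}$. For $c\in C^+$, let $\bar c=\min\{d\in C\mid d>1-c\}$.

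The simulation $Q$ of Bauters et al. (2010) uses new atoms $a[c]$. For each $(r,\lambda)\in P$ and each $c\in C^+$ with $c\le\lambda$, it has the rule

$$a_0[c]\leftarrow a_1[c],\dots,a_m[c],\mathit{not}\ a_{m+1}[\bar c],\dots,\mathit{not}\ a_n[\bar c].$$

Their Proposition 7 asserts that every answer set $M$ of $Q$ yields a possibilistic answer set $V(a)=\max\{c\mid a[c]\in M\}$. This does not hold as stated.

**Example 3.** *Let $P$ consist of $\mathbf{1:}\ a\leftarrow\mathit{not}\ a$, and let $C=\{0,0.5,1\}$. Then $Q$ consists of*

$$a[1]\leftarrow\mathit{not}\ a[0.5]\qquad\qquad a[0.5]\leftarrow\mathit{not}\ a[1].$$

*Its answer set $\{a[1]\}$ yields $V(a)=1$. But $P^V$ is empty, so $V$ is not a possibilistic answer set.*

The problem is that a higher level need not imply a lower one. We therefore add the rules

$$R=\{a[c]\leftarrow a[d]\mid a\in\mathcal B,\ c,d\in C^+,\ c<d\}.$$

For a $C$-valued valuation $U$, let $M_U=\{a[c]\mid c\in C^+,\ c\le U(a)\}$. The map $U\mapsto M_U$ is a bijection from the $C$-valued valuations onto the sets of new atoms that satisfy $R$.

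**Proposition 5.** *For $P$ and $C$ as above, $V\mapsto M_V$ is a bijection from the $C$-valued possibilistic answer sets of $P$ onto the answer sets of $Q\cup R$. Each such $M_V$ is also an answer set of $Q$.*

*Proof.* Let $V$ be $C$-valued and $W=(P^V)^\star$. The weights of $P^V$ lie in $C$, so $W$ and the iterates leading to it are $C$-valued.

We have $b[\bar c]\notin M_V$ exactly when $V(b)\le1-c$. By (4), $Q^{M_V}$ therefore consists of the level-$c$ copies of those rules of $P^V$ whose weight is at least $c$, for $c\in C^+$. Hence, for $C$-valued $U$, the heads of the rules of $Q^{M_V}$ whose bodies hold in $M_U$ form the set $M_{T_{P^V}(U)}$. Iterating from $U=0$ gives $(Q^{M_V})^\star=M_W$. Since $M_W$ satisfies $R$, it is also the least model of $Q^{M_V}\cup R=(Q\cup R)^{M_V}$.

So, for each of $Q$ and $Q\cup R$, the set $M_V$ is an answer set exactly when $V=W$. By Proposition 2, this means that $V$ is a possibilistic answer set. Finally, every answer set of $Q\cup R$ satisfies $R$, and so has the form $M_V$. ∎

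## 7 Related Work

The semantics, the reduct and the statement of their equivalence are due to Bauters et al. (2010), where the propositions appear without proofs. The closest work is the journal version (Bauters et al., 2015), which supplies proofs in an appendix and also treats disjunction, which we do not consider. Dubois et al. (2012) connect stable models with minimally specific distributions in a generalized possibilistic logic. We have not examined the proof texts of these last two papers, so we offer no line-by-line comparison. The case for simplicity rests on the argument itself, which consists of (5) and the proofs of Propositions 1 and 2.

Our ingredients are standard. Formula (6) and Proposition 1(a) are the atomic case of the minimum specificity construction of Dubois et al. (1994), and they express an antitone Galois connection. The operator $T_D$ comes from Nicolas et al. (2006), who also prove that a fixpoint semantics and a distribution semantics agree on definite programs. Their treatment of negation-as-failure is different. What shortens the proof here is that minimum specificity is applied only to the derived facts $(P^V)^\star$, so that no rule is ever evaluated in a world.

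As Bauters et al. (2010) note, the reduct coincides with that of Madrid and Ojeda-Aciego (2008) when conjunction is the minimum. Rules that link levels, as in $R$, are a known device from translations of partial stable models (Janhunen et al., 2006) and of finite-valued fuzzy programs (Mushthofa et al., 2014).

## 8 Conclusions

For a finite possibilistic normal program and any guess $V$, the constraints $C_{(P,1-V)}$ have an explicit greatest solution, whose necessities on atoms are $(P^V)^\star$. The reduct characterization and the possibilistic description of classical answer sets both follow directly. With classical negation and constraint rules, the same reasoning applies to consistent valuations after changing the test world. On finite scales as in Section 6, the characterization also yields a correct simulation once the levels are linked.
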